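# A Short Proof of the Ingram–Marsh Characterization of Projections onto Convex Cones

Claude

*Autonomous unpublished manuscript*

Ingram and Marsh proved that a map of a real Hilbert space into itself with closed range is the projection onto a convex cone exactly when it is idempotent, positively homogeneous, and face-linear. We give a short proof that takes for granted only the existence of nearest points in closed convex sets. As a complement, we show that the range is automatically closed in finite dimensions, but need not be closed in a nonseparable space.

## I. INTRODUCTION

Throughout, $H$ is a real Hilbert space. A *convex cone* is a subset that contains $0$ and is stable under sums and positive multiples. If $C$ is a closed convex cone, each $x\in H$ has a unique nearest point $p(x)$ in $C$ [6, Th. 4.10], and $p$ is called the *projection* onto $C$. For the general theory of such maps, see [1, 8].

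Ingram and Marsh [2, Th. 2 and Cor. 1] showed that, among maps $n:H\to H$ that have closed range or are continuous, these projections are the ones satisfying, for all $x,y\in H$,

(1) $n(n(x))=n(x)$;

(2) $n(\alpha x)=\alpha n(x)$ for $\alpha>0$;

(3) $n(x+y)=n(x)+n(y)$ if and only if $\langle n(x),y\rangle=\langle n(x),n(y)\rangle=\langle x,n(y)\rangle$.

They call property (3) *face-linearity*. Their proof, the only earlier one we know, rests on duality of cones. It quotes Moreau's decomposition theorem [3] and the fact that $I-p$ is the projection onto the dual cone, and it passes through six parts of their Theorem 1.1 and one of their Theorem 1.2. Soltan [7, Th. 1.4] uses a similar duality argument for a related problem.

Our proof needs neither duality nor this chain of preliminary results. If $a$ is the point of $n(H)$ nearest to $x$, then $a+n(x-a)$ would be nearer still unless $n(x-a)=0$. Property (3) then gives $n(x)=a$. For a projection, conversely, both sides of (3) say that one and the same number vanishes.

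The plan of splitting $x$ at its nearest point is that of [2], as are the substitutions we make in (3) and the cross-term identity in Lemma 1. The comparison of $a$ with its translates by the cone is used in [4, proof of Th. 4] to show that $p(x-p(x))=0$. We apply it to the unknown map $n$, and it takes the place of the duality theory.

Sections II and III contain the whole proof. Section IV, which the proof does not use, concerns the following question [2, Questions 3.1 and 3.2].

**QUESTION 1.** *Do* (1), (2), *and* (3) *force $n(H)$ to be closed?*

A positive answer for $\dim H\le 3$ is announced in [2]. We show that the answer is yes in every finite dimension and no in a certain nonseparable space.

## II. PROJECTIONS ONTO CLOSED CONVEX CONES

Part (i) below is the standard test for a nearest point. We include its proof.

**LEMMA 1.** *Let $p$ be the projection onto a closed convex cone $C$.*

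(i) *For $a\in C$ and $w\in H$, we have $p(a+w)=a$ if and only if $\langle w,a\rangle=0$ and $\langle w,c\rangle\le0$ for all $c\in C$.*

(ii) *The map $p$ satisfies* (1), (2), *and* (3), *and is continuous.*

*Proof.* (i) Suppose $p(a+w)=a$. If $c\in C$ or $c=-a$, then $a+tc\in C$ for $0<t<1$, so $\|w-tc\|^2\ge\|w\|^2$. Letting $t\to0$ gives $\langle w,c\rangle\le0$, and $c=\pm a$ gives $\langle w,a\rangle=0$. Conversely, the two conditions give, for $c\in C$,
$$\|a+w-c\|^2=\|w\|^2+\|a-c\|^2-2\langle w,c\rangle\ge\|w\|^2 .$$

(ii) Properties (1) and (2) hold because $p$ fixes $C$ and $\alpha C=C$. Put $x'=x-p(x)$, $y'=y-p(y)$, and
$$\sigma=\langle x',p(y)\rangle+\langle y',p(x)\rangle .$$
Both terms are nonpositive by (i), so the right side of (3) says that $\sigma=0$. Now apply (i) to $a=p(x)+p(y)$ and $w=x'+y'$. The inequalities $\langle w,c\rangle\le0$ hold automatically, and $\langle w,a\rangle=\sigma$. So the left side of (3) also says that $\sigma=0$.

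Finally, $p$ is continuous because
$$\|x-y\|^2=\|p(x)-p(y)\|^2+\|x'-y'\|^2-2\sigma\ge\|p(x)-p(y)\|^2. \qquad ∎$$

## III. FACE-LINEAR MAPS WITH CLOSED RANGE

**THEOREM 1** (Ingram and Marsh). *Let $n:H\to H$ have closed range $C$. Then* (1), (2), *and* (3) *hold if and only if $C$ is a convex cone and $n$ is the projection onto $C$.*

*Proof.* Lemma 1 gives the "if" part. Assume (1), (2), and (3).

Since $n(2x)=2n(x)$, property (3) with $y=x$ gives $\langle x,n(x)\rangle=\|n(x)\|^2$; that is,
$$\|x-n(x)\|^2=\|x\|^2-\|n(x)\|^2. \tag{$*$}$$

By (1), $C$ is the set of fixed points of $n$. For $x,y\in C$ the three inner products in (3) coincide, so $x+y\in C$. With (2), which also gives $n(0)=0$, this makes $C$ a convex cone.

Given $x\in H$, let $a$ be its nearest point in $C$, and put $w=x-a$. The point $a+n(w)$ of $C$ is no nearer to $x$, so $\|w-n(w)\|\ge\|w\|$, and $(*)$ forces $n(w)=0$. Also $\langle a,w\rangle=0$, because $\|x-ta\|^2$, $t>0$, is least at $t=1$. Thus all three inner products in (3) vanish for the pair $a,w$, and
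$$n(x)=n(a)+n(w)=a. \qquad ∎$$

**COROLLARY 1** (Ingram and Marsh). *The projections onto closed convex cones in $H$ are precisely the continuous maps satisfying* (1), (2), *and* (3).

*Proof.* The range of a continuous idempotent map is its set of fixed points, which is closed. Apply Theorem 1 and Lemma 1. ∎

## IV. FACE-LINEAR MAPS WITH ARBITRARY RANGE

Closedness entered the proof of Theorem 1 only to produce the point $a$. Without it, (1), (2), and (3) still imply that $x-n(x)\perp n(x)$, and that $K=n(H)$ is a convex cone consisting of the fixed points of $n$. For a cone $K$, write $K^*=\{w:\langle w,k\rangle\le0\text{ for all }k\in K\}$.

We use two facts about a nonempty convex set in finite dimensions [5, Ths. 6.3 and 11.3]. Its relative interior is dense in its closure, and any point outside it can be separated from it, not necessarily strictly, by a hyperplane.

**THEOREM 2.** *If $\dim H<\infty$ and $n$ satisfies* (1), (2), *and* (3), *then $K=n(H)$ is closed. Hence $n$ is the projection onto $K$.*

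*Proof.* Suppose $x\in\bar K\setminus K$. Put $u=n(x)$, $b=x-u\ne0$, and $L=\operatorname{span}K$. We first note that
$$n(x+w+k)=u+k\quad\text{if } w\in K^*,\ w\perp u,\ k\in K,\ k\perp b+w. \tag{4}$$
Indeed, $\|n(w)\|^2=\langle w,n(w)\rangle\le0$, so (3) applies to the pair $x,w$ and gives $n(x+w)=u$. It then applies to the pair $x+w,k$.

Taking $w=0$ and $k=tu$ in (4) shows that $x+tu\notin K$ for $t\ge0$. Hence $x$ lies outside the convex cone $K+\mathbf Ru$. Separation in $L$ gives a nonzero $w\in L\cap K^*$ with $w\perp u$ and $\langle w,b\rangle=\langle w,x\rangle\ge0$.

Since $\langle b,x\rangle=\|b\|^2>0$, some $k$ interior to $K$ relative to $L$ has $\langle b,k\rangle>0$. As $k$ is interior, $\langle w,k\rangle<0$. We may therefore rescale $w$ by a positive factor so that $k\perp b+w$. For large $t$, the point $x+w+tk$ lies in $K$, so it equals $u+tk$ by (4). Thus $b+w=0$, contrary to $\langle b+w,b\rangle\ge\|b\|^2>0$. ∎

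For the counterexample, we take a closed cone $C$ whose projection sends $H\setminus C$ into a proper dense subcone $K$, and we redefine the projection on $C\setminus K$.

Let $\Gamma$ have the cardinality $\mathfrak c$ of the continuum, and let $H=\mathbf R\oplus\ell^2(\Gamma)$. For $v,g\in\ell^2(\Gamma)$, with positive parts, negative parts, and squares taken coordinatewise, put
$$\varphi(v)=\|v^++30v^-\|_{3/2},\qquad \psi(g)=\|g^++g^-/30\|_3,\qquad h(g)=(g^+)^2-30^{-3}(g^-)^2 .$$
Here $\varphi$ may be infinite. The map $h$ is injective and takes values in $\ell^1(\Gamma)$. It satisfies $\varphi(h(g))=\psi(g)^2$ and $\langle h(g),g\rangle=\psi(g)^3$. By Hölder's inequality, if $\varphi(v)=\psi(g)=1$, then $\langle v,g\rangle\le1$, with equality exactly when $v=h(g)$. Define
$$C=\{(t,v):\varphi(v)\le t\},\qquad K=C\cap(\mathbf R\times\ell^1(\Gamma)).$$
Both are convex cones, and $C$ is closed by Fatou's lemma. Truncation shows that $K$ is dense in $C$, while $K\ne C$ because $\ell^{3/2}\ne\ell^1$.

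The facts about $h$ give $C^*=\{(-s,g):\psi(g)\le s\}$. They also show that nonzero vectors $a\in C$ and $w\in C^*$ are orthogonal exactly when
$$a=t(1,h(g)),\quad w=s(-1,g),\quad\text{with } s,t>0,\ \psi(g)=1. \tag{5}$$
In that case $a\in K$, and each of $a,w$ determines the other up to a positive factor.

**LEMMA 2.** *Let $z=(1,v)\in C$, and let $j\in\Gamma$ satisfy $v_j=0$. Then $z=u+b$, where $u\in K$, $-b\in C^*\setminus\{0\}$, $u\perp b$, and the $j$th coordinate of $u$ is nonzero.*

*Proof.* For $1/3\le\lambda\le1/2$ and $\rho=1-\lambda$, we solve $\rho h(g)-\lambda g=v$ coordinatewise by setting
$$g_j=\frac\lambda\rho,\qquad g_i=\frac{-2v_i}{\lambda+\sqrt{\lambda^2-4\rho\kappa_i|v_i|}}\quad(i\ne j),$$
where $\kappa_i=1$ if $v_i<0$ and $\kappa_i=30^{-3}$ otherwise. Since $-1/30\le v_i\le1$, the radicand is at least $1/9-8/90>0$.

For $i\ne j$ we have $g_iv_i\le 0$ and $|g_i|\le6|v_i|$. Thus $g\in\ell^2(\Gamma)$, and
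$$g_i^++g_i^-/30\le(v_i^++30v_i^-)/5\qquad(i\ne j).$$
The cubes of the right sides have sum at most $1/125$. By dominated convergence, $\psi(g)^3$ is continuous in $\lambda$. It is at most $1/8+1/125$ when $\lambda=1/3$, and at least $1$ when $\lambda=1/2$. Choose $\lambda$ with $\psi(g)=1$, and take $u=\rho(1,h(g))$ and $b=\lambda(1,-g)$. ∎

**THEOREM 3.** *On the nonseparable space $H=\mathbf R\oplus\ell^2(\Gamma)$ there is a map $n$ satisfying* (1), (2), *and* (3) *whose range is the nonclosed cone $K$. In particular, $n$ is discontinuous.*

*Proof.* We first partition $C\setminus K$ into plane sectors. Since $|H|=\mathfrak c$, we can well-order the points $z=(1,v)$ of $C\setminus K$ so that each has fewer than $\mathfrak c$ predecessors. Treat them in order, skipping any that lies in a sector already chosen.

When $z$ is not skipped, choose $j\in\Gamma$ at which $z$ and all vectors of the earlier sectors vanish. This is possible because each sector lies in a plane and so involves only countably many coordinates. Write $z=u+b$ by Lemma 2, and choose the sector
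$$S=\{\alpha u+\beta z:\alpha\ge0,\ \beta>0\}=\{su+tb:0<t\le s\}\subseteq C\setminus K .$$
Its points with $\alpha>0$ have nonzero $j$th coordinate, and the others are positive multiples of $z$. So $S$ misses the earlier sectors. The $j$th coordinate also shows that $u$ is not a multiple of any earlier $u$. The chosen sectors partition $C\setminus K$.

Let $p$ be the projection onto $C$. Define $n(su+tb)=su$ on each sector, and $n=p$ outside $C\setminus K$. By Lemma 1(i) and (5), $p$ maps $H\setminus C$ into $K$. Hence $n(H)=K$, and (1) and (2) hold. Lemma 1(i) also gives
$$n(a+w)=a\quad\text{if } a\in K,\ w\in C^*,\ a\perp w, \tag{6}$$
since $p(a+w)=a\in K$ excludes $a+w\in C\setminus K$. So the formula $n(su+tb)=su$ for a sector extends to all $s\ge0$ and $t\le s$.

To check (3), write $x=a+w$ and $y=a'+w'$, where $a=n(x)$ and $a'=n(y)$. The right side of (3) says that $a\perp w'$ and $a'\perp w$. By construction, for every $x$ the vector $x-n(x)$ lies in $C^*\cup(-C^*)$ and is orthogonal to $n(x)$.

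Suppose $n(x+y)=a+a'$. Then $w+w'$ lies in $C^*\cup(-C^*)$ and is orthogonal to $a+a'$. It is therefore orthogonal to each of $a$ and $a'$, which gives $a\perp w'$ and $a'\perp w$.

Conversely, suppose $a\perp w'$ and $a'\perp w$. If neither $x$ nor $y$ lies in a sector, then $w,w'\in C^*$, and (6) gives $n(x+y)=a+a'$. Otherwise, say $x=su+tb$ lies in the sector $S$. Then $a'\perp b$ and $w'\perp u$, so (5) gives $a'=s'u$ and $w'=t'b$, with $s'\ge0$ and $t'$ real. If $y$ lies in no sector, then $w'\in C^*$, so $t'\le0$. If $y$ lies in a sector, that sector is $S$, because different sectors have nonparallel vectors $u$. In either case $t'\le s'$. Hence $n(x+y)=(s+s')u=a+a'$. ∎

Thus the closedness hypothesis cannot be removed from Theorem 1, nor continuity from Corollary 1. The construction needs uncountably many coordinates, and we leave the following case open.

**QUESTION 2.** *If $H$ is separable and infinite dimensional, do* (1), (2), *and* (3) *force $n(H)$ to be closed?*
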